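# Minimum Distance of Multi-Edge Type Doubly-Generalized LDPC Codes Under Optimal Interleaving and Repetition: The Fusible Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest minimum distance attainable by designing the edge interleavers is studied for multi-edge type (MET) doubly-generalized low-density parity-check (D-GLDPC) ensembles with positive design rate, no punctured bits, and local minimum distances at least 2. When a linear number of repeated bits may be placed freely, this distance is shown to be $n^{\beta+o(1)}$. The exponents $\beta<1$ that occur are exactly the numbers $u/(1+u)$ with $u$ a fusible number, so they form a well-ordered set of order type $\varepsilon_0$. A decidable necessary and sufficient condition is also given for such an ensemble to contain asymptotically good codes without repetition.

## I. Introduction

MET ensembles [1] prescribe the nodes of a Tanner graph and the types of their sockets, leaving one interleaver free for each edge type. D-GLDPC codes [2] allow arbitrary linear codes at the variable nodes (VNs) and check nodes (CNs). For the combination of the two, Paolini, Flanagan, Chiani and Fossorier [3] expressed the stability of iterative erasure decoding through a matrix that counts local codewords of weight 2. They closed by pointing to its connection with the weight distribution. Average weight distributions [4], [5] describe random interleavers. A designer is free to choose the interleavers, and wants to know how large the distance can then be made.

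Partial answers are known. Parallel turbo codes with two constituents have at most logarithmic distance [6]. Random serial concatenations with outer distance $q$ have exponent $1-2/q$ [7], and sublinear bounds valid for all interleavers of related families appear in [8], [9]. Andriyanova and Tillich [10] gave a general necessary condition for linear distance, in terms of a graph of weight-2 codewords. Sufficient conditions for protographs are given in [11].

In this paper, we treat all ensembles of positive design rate with no puncturing and no local codewords of weight 1, the two main hypotheses of [3]. We decide which of them contain asymptotically good codes. Allowing an arbitrarily small fraction of repeated bits, we also determine the optimal distance exponent of each. The possible exponents are
$$0,\ \tfrac13,\ \tfrac37,\ \tfrac7{15},\ \dots,\ \tfrac12,\ \tfrac9{17},\ \dots$$
and 1. This list comes from the fusible numbers of Erickson, Nivasch and Xu [12], which originate in a puzzle about burning fuses. Our optimal interleavers combine several wirings whose frequencies are different powers of $n$. This cannot be avoided: there are ensembles with exponent arbitrarily close to 1 in which the lifts of any fixed graph have exponent at most $1/3$.

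## II. Preliminary Definitions

### A. Ensembles and Repetition

An ensemble $\mathcal M$ is a finite list of VN and CN types. Each has a binary linear local code (with a full-rank encoder, for a VN), an edge type for every socket, and a positive integer multiplicity. A *graph of size* $n$ has $n$ times these numbers of nodes, and matches VN sockets bijectively to CN sockets of the same type.

Throughout, **the design rate is positive, no bit is punctured, and all local minimum distances are at least 2**. We identify a codeword with the set of edges carrying a 1, which changes weights by at most a constant factor. Let $d(n)$ be the largest minimum distance of a graph of size at most $n$, and let $\Delta$ be the largest number of sockets at a node.

The *padded* ensemble $\mathcal M^+$ has, for every edge type $l$, a new type $l'$ and equally many additional VNs and CNs that are length-2 repetition codes with socket types $l,l'$. Each such pair subdivides an edge and transmits another copy of its bit. (Pairs can also form separate cycles, which never helps.) Their fraction may be any positive rational. Let $d^+(n)$ be the function $d(n)$ of $\mathcal M^+$.

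For positive edge weights $\omega$ of total 1 on a graph $G$, let $\delta=\delta(G,\omega)$ be the least weight of a nonzero codeword. Distributing the copies in proportion to $\omega$ shows that, up to constant factors, $d^+(n)$ is the supremum of $n'\delta(G,\omega)$ over weighted graphs of size $n'\le n$.

### B. Clusters and Stable Graphs

Two sockets of a node are equivalent if they are equal or support a local codeword of weight 2. As in [10], the equivalence classes are called *clusters*. Let $H(G)$ be the multigraph whose vertices are the clusters and whose edges are those of $G$. A *component* always means a component of $H(G)$.

Map a local word to its parities on the clusters. The kernel of this map lies in the local code. The supports of the nonzero images of local codewords are called *junctions*. A junction has at least three clusters, because choosing one socket in each of them gives a local codeword. Moreover:

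*An edge set is a codeword if and only if, at every node, its clusters of odd degree form a junction or the empty set.*

In particular, cycles of $H(G)$ are codewords. We call $G$ *stable* if every component is a tree or is unicyclic.

*Remark II.1.* If every edge of $G$ is given its own type, the matrix $\boldsymbol P(1)\boldsymbol C$ of [3] counts non-backtracking walks of length 2 in $H(G)$. Thus $G$ is stable exactly when, as a protograph, it satisfies the condition of [3] for all erasure probabilities below 1.

### C. Bushes and Designs

Suppose a rule specifies which clusters may be *leaves* and which *steps* $c\to c'$ are allowed. Define the following finite objects recursively.

- A *branch* at $c$ is either the leaf $c$, or a step $c\to c'$ followed by a stem at $c'$.
- A *stem* at $c$ is a junction containing $c$, with a branch at each of its other clusters.
- A *bush* is a junction with a branch at each of its clusters. The node of this junction is its *root*.

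Nodes may be revisited. A bush with $j$ junctions has at least $j+2$ leaves. Under the *free* rule, any cluster may be a leaf, and steps join distinct clusters of one component.

A *design* is a finite family of stable graphs $T$ of $\mathcal M$, called *modules*, with *levels* $t(T)\ge0$. Each unicyclic component $Z$ of a module $T$ may be given a *host*. This is a tree component of a module $T'$ with $t(T')\le t(T)$, containing an edge of the same type as some edge on the cycle of $Z$. Put $\mu(Z)=t(T')$, or $\mu(Z)=0$ if there is no host.

In a design, the possible leaves are the clusters of unicyclic components $Z$, and have level $\mu(Z)$. A step joins distinct clusters of a tree component, or goes from a cluster of $Z$ to a cluster of its host. The *cost* of a multiset $\mu_1\ge\dots\ge\mu_q$, and of a bush with these leaf levels, is
$$\frac{\mu_1+\mu_2+q-2}{2}.\tag{1}$$
A design is *valid* if, for every module $T$, each bush rooted in $T$ has cost at least $t(T)$. Let $u(\mathcal M)$ be the supremum of the levels in valid designs, and 0 if there is no stable graph. A stable graph is *bush-free* if it has no bush when viewed as a single module without hosts.

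### D. Fusible Numbers

The set $\mathcal F$ of fusible numbers is the smallest set that contains 0 and contains $(x+y+1)/2$ whenever it contains $x,y$ with $|x-y|<1$. It is well-ordered, with order type $\varepsilon_0$ [12].

## III. Optimal Distance

**Theorem III.1.** *Let $\mathcal M$ have positive design rate, no punctured bits, and local minimum distances at least 2. Then $u=u(\mathcal M)$ is fusible or infinite, and*
$$d^+(n)=n^{\frac{u}{1+u}+o(1)},$$
*where the exponent is 1 if $u=\infty$. Every fusible number occurs, already for MET LDPC ensembles with all node degrees equal to 2 or 3.*

Since $\mathcal M^+$ is itself a MET ensemble, each of these exponents is also the exponent of $d(n)$ for some ensemble.

**Theorem III.2.** *Under the same hypotheses:*

*(a) If $\mathcal M$ has no stable graph, then $d^+(n)=O(\log n)$. Otherwise $d(n)=\Omega(n^{1/3})$.*

*(b) The following are equivalent: $d(n)=\Omega(n)$; $\limsup d^+(n)/n>0$; $\mathcal M$ has a bush-free stable graph. Whether they hold is decidable.*

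The formula for the exponent is proved in Sections IV and V. Section VI proves that $u$ is fusible or infinite, and proves Theorem III.2. Example VII.2 realizes every fusible number.

## IV. Proof of the Lower Bound

**Proposition IV.1.** *A valid design with largest level $t$ gives $d^+(n)=\Omega(n^{t/(1+t)})$. For a single module without hosts, the bound holds for $d(n)$. A bush-free stable graph gives $d(n)=\Omega(n)$.*

*Proof.* Constants $C$ depend only on the design. For large $D$, let $N_T$ be the least power of 2 that is at least $D^{1+t(T)}$.

*Construction.* Take the following $N_T$-fold cover of each $H(T)$.

- A tree component has $N_T$ copies.
- A unicyclic component without a host has a connected cover.
- A component with a host in $T'$ has $N_{T'}$ connected covers, each of degree $N_T/N_{T'}$.

In the last case, choose an edge of the shared type on the cycle of the $i$th cover, and one in the $i$th copy of the host. Exchange their CN ends. This merges the two components into a tree. Components sharing a host are merged into it successively.

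Independently for each cluster of $T$, assign its $N_T$ copies to the $N_T$ copies of its node by a uniform random bijection. The result is a graph of size $\Theta(D^{1+t})$ whose graph $H$ is deterministic. Give each edge the larger of the weights $1/N_T$ belonging to its two ends. The total weight is $O(1)$, and every cycle of $H$ has weight at least 1.

Put $\delta=\kappa/D$ for a small constant $\kappa$. It suffices to show that the expected number of nonzero codewords of weight at most $\delta$ is below 1.

*Counting.* Such a codeword is a forest. If it has $s$ clusters of odd degree, it splits into $s/2$ edge-disjoint paths having these clusters as ends. The ends are partitioned into junctions. Set
$$p_T=\min\{s/N_T,\delta\}.$$
At most $2p_TN_T$ ends lie in module $T$. For a path $\pi$, put $p_\pi=p_{T'}$ if its component was built on a tree component of $T'$, and $p_\pi=\delta$ otherwise.

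The *kind* of a path is the pair of design clusters under its ends. Let $W$ be the sum of $e^{-s\omega(\pi)/\delta}$ over all paths of one kind, with ends in modules $T_1,T_2$. We claim that
$$p_{T_1}p_{T_2}W/s\le Cp_\pi.\tag{2}$$
There are $N_{T_1}\le s/p_{T_1}$ choices for the first end. If the second end lies over a tree component, there are $O(1)$ choices for it and $p_{T_2}=p_\pi$. Otherwise it lies on a path or cycle with bounded trees attached, whose edges weigh $1/N_{T_2}$. The sum over the second end is then $O(1+\delta N_{T_2}/s)$. It is also $O(N_{T_2}/N_{T'})$ if there is a host in $T'$. These bounds give (2).

Fix the numbers of paths and junctions of each kind, in at most $C^s$ ways. If $k_i$ paths have kind $i$, the number of path sets of total weight at most $\delta$ is at most
$$e^s\prod_i W_i^{k_i}/k_i!\le C^s\prod_i(W_i/s)^{k_i}.$$
The ends can be grouped in at most $C^s\prod_J(2p_TN_T)^{|J|-1}$ ways, where $T$ is the module of the junction $J$. Revealing the bijections successively shows that the groups fall on single nodes with probability at most $\prod_J(2/N_T)^{|J|-1}$. By (2), the expected number of these configurations is at most $C^s\Phi$, where
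$$\Phi=\prod_Jp_T^{-1}\prod_\pi p_\pi .$$

*Bounding $\Phi$.* Regard a configuration as a graph whose vertices are its junctions and whose edges are its paths. Every vertex has degree at least 3. Treat the paths as follows.

- If both ends lie over tree components, call the path *inner*.
- If exactly one does, call it a *link* directed towards that end.
- If neither does, cut it into two leaves, each with factor $p_\pi^{1/2}$.

A *part* is a maximal subgraph connected by inner paths. It lies in one module $T$. Suppose it has Euler characteristic $\chi\le1$ and $r$ incoming links. Together with these links, it contributes $p_T^{r-\chi}$ to $\Phi$.

Unless $(r,\chi)=(1,1)$, cut the incoming links, leaving at the origin of each a leaf with factor $p_T^{1/2}$. The part retains the factor $p_T^{r/2-\chi}$. Parts with $(r,\chi)=(1,1)$ have factor 1.

Consider a resulting connected piece with $j$ junctions and $q$ leaves. At most one of its parts has no uncut incoming link; call it the top.

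If the top has $(r,\chi)=(0,1)$, the piece is a bush rooted in the module $T$ of the top. When $p_T=\delta$, its factor is at most $\delta^{(q-2)/2}$. Otherwise, by validity, its factor is at most
$$\frac{N_T}{s}\Big(\frac{s}{D^{1+\mu_1}}\Big)^{1/2}\Big(\frac{s}{D^{1+\mu_2}}\Big)^{1/2}\Big(\frac\kappa D\Big)^{(q-2)/2}\le2\kappa^{(q-2)/2}\le(4\kappa)^{j/2}.$$

In every other case the top has $r/2-\chi\ge0$, where we put $r=\chi=0$ if there is no top. The piece has Euler characteristic $\chi$, and counting degrees gives $q+r-2\chi\ge j$. Its factor is therefore at most $\delta^{(q+r)/2-\chi}\le\delta^{j/2}$.

There are at least $s/\Delta$ junctions, so the total expectation is at most $\sum_{s\ge1}C^s(4\kappa)^{s/(2\Delta)}$. This is below 1 for small $\kappa$.

For a single module the weights are uniform, so no repetition is needed. If the module is bush-free, the bush case never occurs, and $\delta$ may be a small constant. ∎

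## V. Proof of the Upper Bound

We show that a weighted graph $G$ with large $\delta$ yields a valid design with a large level.

### A. Cycles and Even Covers

Given $m\ge1$, call a component *heavy* if its weight exceeds $1/m$. In the heavy components, choose a maximal set of clusters, called *centers*, at mutual weighted distances greater than $1/m$. Viewing edges as intervals, the balls of radius $1/(2m)$ about the centers are disjoint and have weight at least $1/(2m)$. Hence there are at most $2m$ centers. This subdivision follows the idea of [6], [8].

**Lemma V.1.** *A spanning forest of $H(G)$ omits $O(\delta^{-1}\log n)$ edges.*

*Proof.* Take $m=C\delta^{-1}\log n$ with $C$ large. We may assume that $m$ is less than the number of edges. Only heavy components have cycles. In them, contract a shortest-path forest grown from the centers, and discard the at most $m$ remaining edges of weight above $1/m$. If $4m$ edges are left, the graph Moore bound gives a cycle of length $O(\log m)$. It expands to a cycle of $H(G)$ of weight $O(m^{-1}\log m)<\delta$, which is impossible. ∎

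The next lemma is a hypergraph Moore bound with one large vertex class. Its proof adapts the Kikuchi graph method of [13], [14] and the colored-walk argument of [15]. The sharp bound for equal classes is in [16].

**Lemma V.2.** *For each $k$ there is a constant $C$ with the following property. Let $p\ge m\ge D\ge2$. Every family of*
$$M\ge C\big(p+\sqrt{pmD^{k-1}}\big)\log m$$
*tuples in $[p]\times[m]^k$ has a nonempty subfamily of size at most $C(m/D)\log m$ in which every value occurs an even number of times in each coordinate.*

*Proof.* Put $r=\eta\sqrt{mD^{k-1}/p}$ for a small constant $\eta$, and $r_a=\max\{1,\lfloor rD^{-a}/2\rfloor\}$. For $a=k,\dots,0$ in turn, remove as many groups as possible of $2r_a$ tuples that agree in the first coordinate and in some $a$ others. Fewer than $2pr_0\le M/2$ tuples remain.

A group with $a=k$ contains two equal tuples, so assume there is none. Split each group into equal halves, and call its other $k'=k-a$ coordinates free. By the order of removal, a tuple agrees on $j\ge0$ specified free coordinates with at most $rD^{-a-j}$ other tuples of its half.

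A tuple in half $e\in\{1,2\}$ defines $k'$ points of $\{1,2\}\times[k]\times[m]$: the triples consisting of $e$, a free coordinate, and its value. Its first $h=\lfloor k'/2\rfloor$ points form its front, and the others its back. A set $S$ *selects* the tuple if it meets these points in exactly the front or exactly the back.

Take one tuple from each half of a group. Suppose $S$ selects the front of the first and the back of the second. Let $S'$ be obtained by flipping all their points, so that $|S'|=|S|$. Join $S$ to $S'$ if $|S|\le12km/D$ and neither set selects another tuple of the group. Color this edge by the group. Each color class is a matching.

Let $S$ contain each point independently with probability $1/D$. A given pair is selected as above with probability at least $2^{-k}D^{-k'}$. Conditionally on this, the expected number of other tuples of the group selected by $S$ or $S'$ is
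$$O\Big(\sum_j rD^{-a-j}D^{-\max\{h-j,0\}}\Big)=O(rD^{-a-h})=O(\eta),$$
because $a+h\ge(k-1)/2$. The size condition fails with conditional probability at most $1/4$.

Thus a group contributes $\Omega(r_a^2D^{a-k})=\Omega(r_arD^{-k})$ to the expected degree of $S$. The total is $\Omega(MrD^{-k})=\Omega(\eta C(m/D)\log m)$.

For some cardinality, the $N$ sets of that cardinality therefore span a multigraph of at least this average degree, with $L=\lceil\log_2N\rceil=O((m/D)\log m)$. For large $C$, it has a subgraph of minimum degree above $3L$. From any vertex of that subgraph start more than $(2L)^L\ge N\cdot L!$ walks of length $L$ with distinct colors.

A walk is determined by its color sequence, so two of these walks have the same end and different color sets. They form a closed walk in which some color occurs exactly once. The tuples used an odd number of times along it form the required subfamily. ∎

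### B. Counting Bushes

**Lemma V.3.** *Fix $q\ge3$.*

*(a) Fix $a\ge b\ge0$, and let $\delta^{-1}\log^2n\le D\le n^{O(1)}$. Let $\mathcal A$ and $\mathcal B$ be sets of $O(D^{1+a})$ and $O(D^{1+b})$ components. The number of nodes that are roots of a free bush with one leaf in $\mathcal A$ and $q-1$ leaves in $\mathcal B$ is*
$$O\big(D^{1+\max\{a,\,(a+b+q-2)/2\}}\log n\big).$$

*(b) If $\delta$ is bounded below and $\mathcal B$ has $o(n)$ components, then $o(n)$ nodes are roots of a free bush with $q$ leaves, all in $\mathcal B$.*

*Proof.* Choose a bush for each of the $M$ roots. We first prevent cancellation within a bush.

Double $H(G)$ and all nodes, retaining the edge weights. Assign the two copies of each cluster to the two copies of its node at random. The least weight of a nonzero codeword does not decrease (cf. [17]). Indeed, summing the two copies of every edge gives a codeword of $G$, and if this sum vanishes, the word is the lift of a codeword.

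The junctions and steps of a bush form a tree with fewer than $2q$ vertices. It maps locally injectively into the multigraph whose vertices are the nodes and components and whose edges are the clusters. If the map is not injective, a shortest path between two identified vertices maps onto a cycle. The random doubling separates these two vertices with probability $1/2$.

After $2q$ doublings, we may therefore assume that $\Omega(M)$ bushes repeat no node. Each contains fewer than $q$ other roots, so we can retain $\Omega(M)$ of them such that none contains the root of another. The total weight and the sizes of $\mathcal A,\mathcal B$ have grown by a constant factor.

For (a), take $m=D^{1+b}$, and add one center in each non-heavy component of $\mathcal A\cup\mathcal B$. Whenever a branch begins in a heavy component, replace it by a leaf. This does not increase the number of leaves. Realize each remaining step by a path, and join each leaf to a nearest center.

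The sum of these paths has weight $O(1/m)$. Its odd-degree set is the sum of the junctions and of at most $q$ centers. One center belongs to a set of size $O(D^{1+a})$, and the others to a set of size $O(m)$.

Keep a constant fraction of the bushes having the same number of leaves. If the asserted bound fails, Lemma V.2 selects $O((m/D)\log n)$ of them whose centers cancel. Their sum is a codeword of weight $O(D^{-1}\log n)<\delta$. It is nonzero at each selected root, a contradiction.

For (b), use $m\ge|\mathcal B|$ with $m\to\infty$ and $m=o(n)$. Suppose $M/m$ is unbounded, and fix $\gamma>0$. Two subfamilies of size $\lceil\gamma m\rceil$ then have the same sum of centers, since there are only $2^{O(m)}$ such sums. Their difference is a nonzero codeword of weight $O(\gamma)$, which is impossible for small $\gamma$. ∎

### C. Reassembling a Graph

Fix a spanning forest of $H(G)$, and orient each tree towards one of its vertices. Call the omitted edges *starred*. Suppose edges carry *labels* and nodes carry *patterns*, both from fixed finite sets. A label records at least the edge type and either the orientation or a star. A pattern records at least the node type and the label at every socket.

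**Lemma V.4.** *Forbid some patterns, including all those with a star, and suppose that they occur $v$ times in total. There is a set of unforbidden patterns, called good, such that:*

*(i) all but $O(v)$ nodes of $G$ have good patterns;*

*(ii) if this set is nonempty, some stable labelled graph of $\mathcal M$ has only good patterns. It can be required to have, among its components, copies of any prescribed components of $G$ that meet only good nodes.*

*Proof.* The vector of pattern counts satisfies fixed homogeneous linear equations. Each label occurs equally often on VN and CN sockets, and the node types have the prescribed proportions. The cone of nonnegative solutions has finitely many integer generators.

Write the count vector as a nonnegative combination of the generators. Any generator using a forbidden pattern has coefficient at most $v$. Declare good the patterns used by the other generators. This gives (i).

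A large multiple of the sum of those other generators supplies nodes in the correct proportions. Build the prescribed components, using a fresh node for each cluster, and match the remaining sockets according to their labels. Every cluster has at most one outgoing edge, so every component has at most one cycle. ∎

### D. Extracting a Design

**Proposition V.5.** *Let $U>0$ and $D=n^{1/(1+U)}$. If there are weighted graphs of arbitrarily large size $n$ with $\delta\ge D^{-1}\log^2n$, then $u(\mathcal M)\ge U$.*

*Proof.* Fix $Q=\lceil4U+4\rceil$ and a small $\tau>0$, and then take $n$ large. The *grid* consists of the multiples of $\tau$ in $[0,U-\tau)$. For a multiset $\Lambda$, write $\Lambda+x$ for the result of adding $x$ to every entry.

*Step 1: labels.* Each component $K$ of $G$ will receive a value $\lambda(K)$, a grid point or $\infty$. Let $\theta$ be a grid point. The *$\theta$-level* of a leaf in a free branch or stem is the minimum of $\theta$ and of the values $\lambda(K)$ met on the way to it. Here we count the components in which steps are taken and the component of the leaf.

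Let $A_\theta(c)$ consist of the multisets of $\theta$-levels of free stems at $c$ with at most $Q$ leaves, together with all multisets obtained by increasing their entries. Define $B_\theta(c)$ in the same way from branches. For a forest edge traversed in either direction, let $S_\theta$ be the union of $A_\theta(c)$ over the clusters behind it in its tree.

The *$t$-label* of a forest edge of $K$ also records $\min\{\lambda(K),\theta\}$ and both sets $S_\theta$, for every grid point $\theta\le t$. The *$t$-pattern* of a node also records the sets $A_\theta,B_\theta$ of its clusters for $\theta\le t$.

There are boundedly many labels and patterns, and they depend on $\lambda$ only through $\min\{\lambda,t\}$. We can therefore define $\lambda$ recursively. For $t=0,\tau,\dots$, put $\lambda(K)=t$ if $K$ has no value yet and contains a $t$-label occurring in fewer than $D^{1+t+2\tau}$ components. The remaining components receive $\infty$. Then
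$$|\{K:\lambda(K)\le t\}|=O(D^{1+t+2\tau}).\tag{3}$$

*Step 2: frequent patterns.* Suppose a $\theta$-pattern occurs at least $D^{1+\theta}$ times. Suppose also that members of $B_\theta(c)$, one for each cluster $c$ of one of its junctions, have multiset union $\Lambda$ with $|\Lambda|\le Q$. We claim that
$$\theta\le\max\{\max\Lambda,\ \operatorname{cost}(\Lambda)\}+3\tau.\tag{4}$$
We may assume that the entries of $\Lambda$ are grid points below $\theta$.

In every component, mark two clusters for each value of the set $A_\theta$, or all such clusters if there are fewer. Any step can be redirected to a marked cluster with the same $A_\theta$, distinct from the origin of the step. By induction on the number of leaves, every member of $B_\theta(c)$ is witnessed by a branch that steps only to marked clusters.

Such branches reach only $O(1)$ components from any given component. By (3), their leaves of $\theta$-level at most $x<\theta$ lie in a set of $O(D^{1+x+2\tau})$ components. Lemma V.3(a) now gives (4).

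*Step 3: the design.* For each grid point $t$, apply Lemma V.4, forbidding the $t$-patterns that occur fewer than $D^{1+t+\tau}$ times. By Lemma V.1 these include all starred patterns. Only $O(D^{1+t+\tau})=o(n)$ nodes fail to be good.

Consequently, every label occurring in at least $D^{1+t+2\tau}$ components occurs in a component that meets only good nodes. Such a component is a tree. We obtain a stable module $T_t$, of level $t$, in which each of these labels occurs in a tree component.

Let $Z$ be a unicyclic component of $T_t$. Its edges all record the same value $\nu$ of $\min\{\lambda,t\}$. If $\nu=0$, give it no host. Otherwise choose an edge on its cycle. Its label comes from a component of $G$ that had no value after round $\nu-\tau$. Its $(\nu-\tau)$-label therefore occurs in a tree component of $T_{\nu-\tau}$, which we take as the host. Thus $\mu(Z)=\max\{\nu-\tau,0\}$.

*Step 4: propagation.* Along a non-backtracking walk from $c$ to $c'$ in a module, the recorded sets satisfy
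$$A_\theta(c)\subseteq S_\theta(\text{first edge})\subseteq\dots\subseteq S_\theta(\text{last edge})\subseteq B_\theta(c').$$
Indeed, each inclusion concerns a single unstarred pattern and holds in $G$.

In a unicyclic component, such walks lead from any cluster to either direction of any cycle edge, and from either direction to any cluster. Hence
$$A_\theta(c)\subseteq B_\theta(c)\quad\text{if $c$ is in a unicyclic component.}\tag{5}$$
Using the label shared with the host, we also get, for every step $c\to c'$ of the design and every $\theta$ at most the level of the module containing $c'$,
$$A_\theta(c')\subseteq B_\theta(c),\qquad A_\theta(c)\subseteq B_\theta(c').\tag{6}$$

The definition of levels gives $B_t(c)\subseteq B_\theta(c)$ for $\theta\le t$. If the component of $c$ records $\min\{\lambda,t\}=\nu>0$, it also gives
$$\Lambda\in B_{\nu-\tau}(c)\ \Longrightarrow\ \Lambda+\tau\in B_t(c),\tag{7}$$
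because all $t$-levels of a free branch at $c$ are at most $\nu$.

Consider a branch of the design at a cluster $c$ of $T_t$, with leaf levels $\Lambda$ and $|\Lambda|\le Q$. Then
$$\Lambda+|\Lambda|\tau\in B_t(c).\tag{8}$$
For a single leaf, this follows from $\nu\le\mu(Z)+\tau$. In general it follows by induction on $|\Lambda|$, using (6) for the first step, and also (7) if that step goes to a host.

*Step 5: validity.* Take a bush of the design rooted in $T_t$, with leaf levels $\mu_1\ge\dots\ge\mu_q$ and cost $z$. If $q\ge2U+2$, then $z\ge t$. Otherwise (8) and (4) give
$$t\le\max\{\mu_1,z\}+(Q+3)\tau.\tag{9}$$

To eliminate $\mu_1$, suppose it is positive and put $\theta=\mu_1$. Let $c$ be a leaf of this level, and let $\Lambda'$ be the levels of the other leaves. Every module on the way from the root to $c$ has level at least $\theta$.

Follow this route, applying (8) to each side branch and the second inclusion of (6) at each step. At the last junction, the clusters other than $c$ have members of $B_\theta$ with union $\Lambda'+Q\tau$. This multiset thus belongs to $A_\theta(c)$, and by (5) to $B_\theta(c)$.

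Apply (4) at the last junction to the union of two copies of $\Lambda'+Q\tau$, which has $2(q-1)\le Q$ entries. The result is
$$\mu_1\le\mu_2+q-2+(Q+3)\tau.$$
Hence $\mu_1\le z+(Q+3)\tau$, which also holds when $\mu_1=0$. By (9), $t\le z+\xi$ with $\xi=2(Q+3)\tau$.

The term $(q-2)/2$ in (1) is at least $1/2$. Dividing all levels by $1+2\xi$ therefore makes the design valid. Thus $u(\mathcal M)\ge(U-2\tau)/(1+2\xi)$, and we let $\tau\to0$. ∎

Propositions IV.1 and V.5 prove the formula in Theorem III.1.

## VI. Fusibility and Linear Distance

**Lemma VI.1.** *If $u(\mathcal M)$ is finite, it is fusible.*

*Proof.* Taking $x=y$ in the definition shows that $\mathcal F+1/2\subseteq\mathcal F$. More generally, for an integer $r\ge1$,
$$x,y\in\mathcal F,\ |x-y|\le r\quad\Longrightarrow\quad(x+y+r)/2\in\mathcal F.\tag{10}$$
If $|x-y|=r$, this number is $\max\{x,y\}$. Otherwise add $1/2$ to the currently smaller of the two numbers, $2(r-1)$ times. Their difference is then below 1, and the defining operation gives (10).

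In a valid design, replace every level $t$ by the least fusible number $\bar t\ge t$. For a bush rooted at level $t$, with $r=q-2$, we have $\mu_1\le t\le(\mu_1+\mu_2+r)/2$. Hence $\mu_1\le\mu_2+r$, and so $\bar\mu_1\le\bar\mu_2+r$. By (10), the new cost is fusible. It is at least $t$, hence at least $\bar t$. The design remains valid, so $u(\mathcal M)$ lies in the closure of $\mathcal F$.

For completeness, we check that $\mathcal F$ is closed. Its closure is well-ordered, so suppose that $z$ is the least point of the closure outside $\mathcal F$. Taking limits gives $z=(x+y+1)/2$, with $y\le x\le z$ in the closure. Then $y<z$, so $y\in\mathcal F$. If $x<z$, then $x\in\mathcal F$ and (10) applies. If $x=z$, then $z=y+1\in\mathcal F$. Both cases are contradictions. ∎

*Proof of Theorem III.2.* (a) Forbid just the starred patterns in Lemma V.4. If there is no stable graph, no pattern is good, and Lemma V.1 gives $n=O(\delta^{-1}\log n)$. If there is one, it forms a valid design of level $1/2$, and Proposition IV.1 applies.

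(b) By Proposition IV.1, it remains to obtain a bush-free stable graph from a sequence of weighted graphs with $n\to\infty$ and $\delta$ bounded below. Pass to subsequences so that all the densities below converge.

The limiting density of clusters in components with at most $L$ clusters increases with $L$ to some limit. Choose $L_n\to\infty$ slowly enough that the components with at most $L_n$ clusters have this limiting density. Call them *small*, and the others *large*. There are $o(n)$ large components, and any $o(n)$ small components contain $o(n)$ clusters.

Consider free stems and bushes whose leaves all lie in large components. By monotonicity and Lemma V.3(b), we can choose $Q_n\to\infty$ so slowly that:

- only $o(n)$ clusters have a stem with at most $\Delta Q_n$ leaves but none with at most $Q_n$;
- only $o(n)$ nodes are roots of bushes with at most $\Delta Q_n$ leaves.

Call a cluster *open* if it has a stem with at most $Q_n$ leaves. Let each forest edge record whether its component is large, and whether each of its two sides contains an open cluster. Let patterns also record which clusters are open. Call a cluster *served* if it is in a large component, or if an incident edge reports an open cluster on its far side.

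All but $o(n)$ nodes have *consistent* patterns, meaning that:

1. there is no star, each cluster has at most one outgoing edge, and its edges agree on being small or large;
2. an edge at $c$ reports an open cluster on the side of $c$ whenever $c$ is open or another edge at $c$ reports one on its far side;
3. no junction has all its clusters served, and if all but one are served, the last is open.

Apply Lemma V.4, forbidding the patterns of vanishing density. The good patterns are exactly the others, and they are consistent. Small components meeting a node that is not good contain $o(n)$ clusters. So each small label of a good pattern occurs in a tree component meeting only good nodes. We obtain a stable graph in which every such label occurs in a tree component.

For each small unicyclic component, exchange the CN ends of a cycle edge and of an equally labelled edge in a tree component. This removes the cycle and preserves all patterns. Afterwards every unicyclic component is labelled large. By induction, stems begin at open clusters and branches at served clusters. Condition 3 then excludes bushes.

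The construction needs only a nonempty set of consistent patterns with two properties. It must support a positive solution of the equations in Lemma V.4, and each of its small labels must occur in a finite tree assembled from its clusters. These are a linear feasibility problem and a nonemptiness problem for a finite tree grammar. There are finitely many sets to test, which proves decidability. ∎

## VII. Examples

**Example VII.1.** Consider the generalized repeat-accumulate ensemble of [3], with outer minimum distance $q\ge3$. Every component is unicyclic, so there are no hosts, and every bush is a single junction. Hence $u=(q-2)/2$, which gives the familiar exponent $1-2/q$ of [7].

**Example VII.2.** The $(2,3)$-regular LDPC ensemble has more edges than clusters, so it has $u=0$. Now let $u>0$ be fusible. Choose $0=u_0<\dots<u_r=u$ such that
$$u_i=(u_a+u_b+1)/2,\qquad |u_a-u_b|<1,$$
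for some indices $a=a(i)$ and $b=b(i)$ less than $i$.

Write $V[\cdot]$ for a repetition VN and $C[\cdot]$ for a single parity-check CN with the listed socket types. For $1\le i\le r$, take three copies of each of
$$X_i=V[\alpha_i,\beta_i,z_i],\quad C[g_a,g_a,\alpha_i],\quad C[g_b,g_b,\beta_i],\quad C[g_0,g_0,z_i],$$
$$V[g_a,g_a],\quad V[g_b,g_b],\quad V[g_0,g_0].$$
For $1\le i<r$, add three *adapters* $V[z_i,g_i]$, three *terminators* $C[g_i,y]$, three *caps* $C[z_i,y]$, six *blockers* $V[y,w,w]$, and four nodes $C[w,w,w]$. The sockets balance and the design rate is positive.

The $g_0$-edges always form cycles. For $i\ge1$, the $g_i$-edges form cycles and paths from adapters to terminators. Such a path lies in a tree component if its adapter is capped, and otherwise hangs from a $g_0$-cycle. The adapters compete with the nodes $X_i$ for the caps. Therefore a graph has a tree component containing a $g_i$-edge exactly when it has an uncapped $X_i$.

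*Upper bound.* We show by induction that, in a valid design, a module with an uncapped $X_i$ has level at most $u_i$. If the $\alpha_i$- or $\beta_i$-cluster of this node lies in a tree component, the level is at most $\max\{u_a,u_b\}$. Otherwise $X_i$ is a bush with three leaves. By the induction hypothesis applied to the hosts, their levels are at most $u_a,u_b,0$, so its cost is at most $u_i$. Every $X_r$ is uncapped, and hence $u(\mathcal M)\le u$.

*Lower bound.* For $1\le i\le r$, form a module $T_i$ of level $u_i$ as follows. Join adapters directly to terminators, and close the other $g_j$-edges into cycles. Cap the nodes $X_j$ for $j<i$, and cap the adapters for $j\ge i$. For $j\ge1$, host each $g_j$-cycle in the component of a capped adapter $V[z_j,g_j]$ of $T_{\min\{i,j\}}$.

No bush contains a blocker, since each blocker has a further $w$-cluster leading only to blockers. The only bushes rooted in $T_i$ are therefore the single junctions $X_j$ with $j\ge i$. Their costs satisfy
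$$\tfrac12\big(\min\{u_{a(j)},u_i\}+\min\{u_{b(j)},u_i\}+1\big)\ge u_i,$$
because $u_j\ge u_i$ and $|u_{a(j)}-u_{b(j)}|<1$. Thus $u(\mathcal M)=u$, which completes the proof of Theorem III.1.

*Lifts of a fixed graph.* Every graph of this ensemble is stable. In a fixed one, take the least $i$ for which some $X_i$ is uncapped. All three clusters of that node lie in unicyclic components. In any weighted lift of size $n$, there are at most $1/\delta$ components with a cycle. Lemma V.3(a), with $a=b=0$, gives $n\le\delta^{-3/2}n^{o(1)}$.

These lifts therefore have distance at most $n^{1/3+o(1)}$, even with repetition. The optimum for the same ensemble with repetition is $n^{u/(1+u)+o(1)}$, and $u$ can be arbitrarily large.

## VIII. Conclusion

For unpunctured MET D-GLDPC ensembles with positive design rate and local distances at least 2, the stable graphs of the ensemble determine whether linear distance is attainable. When repetition is allowed, they also determine the optimal exponent, and the exponents below 1 correspond exactly to the fusible numbers.

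Without repetition, Theorem III.1 remains an upper bound, but we have not determined when it is attained. Punctured bits, local distance 1, and the iterative decoding thresholds of the designed interleavers are not addressed.
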